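\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hmargin=1.25in,vmargin=1.15in]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}[section]

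\title{Synchronization and a Single Kick:\\ Error Bounds for Noisy Networks without Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of noisy learners can be much more accurate than any of its members would be alone. Bouvrie and Slotine quantified this with a bound on the mean-square error in terms of regularization, coupling strength and network size. We give a short proof of their theorem that uses no stochastic calculus. The Brownian noise is replaced by one kick, delivered to a random unit at a random time, and the theorem then follows from one inequality for the noise-free flow. The resulting bound is slightly stronger than the original, and is an equality for all-to-all networks. The same tools correct the companion bound for coding hierarchies, and prove the accompanying result on stochastic gradient estimates without homogenization theory.
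\end{abstract}

\section{Introduction}
Circuits that learn from noisy signals can protect themselves by exchanging information. Coupling suppresses disagreement among the circuits, and the part of the noise on which they agree is small when there are many of them~\citep{Tabareau10}. Noise in the observations also helps, since on average it acts as a quadratic penalty~\citep{Bishop95}. \citet{BS12,BS13} brought these effects together in a model of coupled gradient flows. Their main result~\citep[Theorem 3.1]{BS13} bounds, at every time, the mean-square distance from the network to the solution of a regularized regression problem.

Three methods are available for bounds of this kind. The original proof writes the solution as a stochastic integral, computes its covariance matrix, derives the Gaussian laws of the network average and of the fluctuations, and estimates their contributions separately, using von Neumann's trace inequality. The Lyapunov method applies It\^o's formula to the squared norm of each component, discards a martingale and integrates a differential inequality~\citep{Pham09,BS11}. The modal method diagonalizes the Laplacian and adds up the variances of scalar Ornstein-Uhlenbeck (OU) processes, which are ordinarily obtained from the It\^o isometry. For pure consensus dynamics, \citet{WN23} obtain them without It\^o calculus, by solving an Euler-Maruyama recursion and invoking a weak convergence theorem.

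In this paper we show that all of this machinery can be dropped. The error is linear in the noise, so its mean square depends only on the second moments of the noise. On a fixed time interval, Brownian motion has the same second moments as a path with \emph{one jump}. We may therefore study a noise-free network that is kicked once, and the only remaining question is how fast a disturbance decays. The complete proof uses variation of constants for an ordinary differential equation, Fubini's theorem and one norm inequality. It involves no stochastic integral, Gaussian law, martingale or discretization.

The ingredients have classical antecedents. Splitting a state into its average and its fluctuations is taken from \citet{BS11,BS13}. Handling white noise through ordinary integrals of the Brownian path goes back to \citet{PWZ33}, and the principle that linear mean-square problems see only second moments is the ``wide sense'' viewpoint of \citet{Doob53}. The identity that the kick produces, between noise variance and impulse response energy, is also well known: it appears as the Wiener isometry, as Campbell's theorem for shot noise~\citep{Rice44}, and in the standard interpretations of the $H^2$ norm, which \citet{BG12} apply to synchronizing networks. Our contribution is to obtain it from a single jump, and thereby to treat the initial error and the noise with the same deterministic estimate.

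We first recall the model (Section~\ref{sec:model}), and then state and discuss the main theorem (Section~\ref{sec:main}). Its entire proof is Appendix~\ref{app:main}, which depends on no other result in the paper. We then turn to the other two theorems proved by \citet{BS13}, on coding hierarchies (Section~\ref{sec:hier}) and on gradients estimated with fast noise (Section~\ref{sec:avg}).

\section{A network of noisy learners}
\label{sec:model}
Given data $\bx,\by\in\bbR^m$, each of $n$ units fits a slope $w$ by gradient descent, at speed $\nu>0$, on the objective $\tfrac12\nor{\by-w\bx}^2+\tfrac12\lambda w^2$. An isolated noise-free unit thus obeys $\dot w=\alpha(\mu-w)$, where
\[
\alpha:=\nu(\nor{\bx}^2+\lambda),\qquad \mu:=\nu\scal{\bx}{\by}/\alpha .
\]
The penalty $\lambda>0$ represents the averaged effect of noise on $\bx$, as we verify in Section~\ref{sec:avg}. For the main theorem, $\alpha>0$ and $\mu\in\bbR$ may be arbitrary.

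\subsection{Coupling and ambient noise}
The units are coupled through symmetric weights $W_{ij}\geq0$ forming a connected graph, with Laplacian $L=\diag(W\bbone)-W$. The matrix $L$ is positive semidefinite, its kernel is spanned by $\bbone$, and we write $\lmin$ for its smallest non-zero eigenvalue. (If $n=1$, any positive number may serve as $\lmin$.) With $\bmu:=\mu\bbone$ and a standard Brownian motion $\bB_t$ in $\bbR^n$, the network follows
\begin{equation}\label{eqn:net}
d\bw_t=(L+\alpha I)(\bmu-\bw_t)dt+\sigma d\bB_t .
\end{equation}
Because the noise is additive, this simply means that $\bw_t$ is continuous and satisfies
\[
\bw_t=\bw_0+\int_0^t(L+\alpha I)(\bmu-\bw_s)\,ds+\sigma\bB_t
\]
path by path. As usual, $\bw_0$ is square integrable and independent of $\bB$. It need not be Gaussian.

\subsection{Averages and fluctuations}
For $\bv\in\bbR^n$, write $\bar v=\tfrac1n\bbone^\top\bv$ and $\widetilde\bv=\bv-\bar v\bbone$, so that $\nor{\bv}^2=\nor{\widetilde\bv}^2+n\bar v^2$. A disturbance of the $j$-th unit alone is a coordinate vector $\bv=\be_j$, for which
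\begin{equation}\label{eqn:split}
\nor{\widetilde\bv}^2=1-\tfrac1n,\qquad n\bar v^2=\tfrac1n .
\end{equation}
We denote the two parts of the initial error by
\[
\widetilde D:=\bbE\bigl[\tfrac1n\nor{\widetilde\bw_0}^2\bigr],\qquad
\overline D:=\bbE\bigl[(\bar w_0-\mu)^2\bigr].
\]

\section{One kick determines the error}
\label{sec:main}

\subsection{The convergence bound}
What happens when one unit of a resting network is kicked? By~\eqref{eqn:split}, a fraction $1/n$ of the squared disturbance lies in the network average, where it decays at rate $2\alpha$. The rest is disagreement among the units, which decays at rate at least $2(\lmin+\alpha)$. The error caused by ambient noise is $\sigma^2$ times the integral of this decay curve, averaged over the choice of unit. This gives the following result.

\begin{theorem}\label{thm:main}
For every $t>0$, every solution of~\eqref{eqn:net} satisfies
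\begin{equation}\label{eqn:sharp}
\bbE\bigl[\tfrac1n\nor{\bw_t-\bmu}^2\bigr]\leq
\widetilde De^{-2(\lmin+\alpha)t}+\overline De^{-2\alpha t}
+\sigma^2\int_0^t\Bigl[\bigl(1-\tfrac1n\bigr)e^{-2(\lmin+\alpha)s}+\tfrac1ne^{-2\alpha s}\Bigr]ds .
\end{equation}
In particular, with $\widetilde C:=\widetilde D-\frac{\sigma^2}{2(\lmin+\alpha)}$ and $\overline C:=\overline D-\frac{\sigma^2}{2\alpha n}$,
\begin{equation}\label{eqn:bs}
\bbE\bigl[\tfrac1n\nor{\bw_t-\bmu}^2\bigr]\leq
\widetilde Ce^{-2(\lmin+\alpha)t}+\overline Ce^{-2\alpha t}
+\frac{\sigma^2}{2}\left(\frac1{\lmin+\alpha}+\frac1{\alpha n}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Inequality~\eqref{eqn:bs} is Theorem 3.1 of \citet{BS13}, with the same two rates and the same residual error.

\subsection{Discussion}
Several further points can be read from the statement and its proof.
\begin{enumerate}\itemsep 0pt
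\item \emph{The constants are at least as good as the original ones.} The constants in the original proof have the same form as ours, with $\widetilde D$ and $\overline D$ replaced by their respective upper bounds
\[
\lambda_{\max}(\operatorname{cov}\bw_0)+\nor{\bbE\bw_0}^2
\qquad\text{and}\qquad
\bbE[\bar w_0^2]+(\bbE\bar w_0-\mu)^2 .
\]
\item \emph{The bound~\eqref{eqn:sharp} is attained.} Its proof uses only one inequality, namely~\eqref{eqn:decay}, which is an equality when all non-zero eigenvalues of $L$ coincide. For uniform all-to-all coupling, \eqref{eqn:sharp} is therefore exact at all times and for all initial conditions.
\item \emph{The noise need not be Gaussian.} The proof applies to any centered process, independent of $\bw_0$, that is right-continuous with left limits and has $\bbE[\bB_r\bB_s^\top]=\min(r,s)I$. (The differential equation in the first step then holds almost everywhere.) An example is a family of independent unit-rate Poisson spike counts with their means subtracted.
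\end{enumerate}

\section{Noise reduction in coupled coding hierarchies}
\label{sec:hier}
The kick argument applies equally to vector-valued units. Consider $M$ coupled systems in $\bbR^d$,
\begin{equation}\label{eqn:hier}
dX^i_t=\Bigl[c-AX_t^i+\sum_{j=1}^MW_{ij}(X^j_t-X^i_t)\Bigr]dt+\Sigma\,dB^i_t,\qquad i=1,\ldots,M,
\end{equation}
where $\Sigma$ is a $d\times p$ matrix and the $B^i$ are independent standard Brownian motions in $\bbR^p$. The assumptions on the weights and on the initial condition are as before.

\begin{theorem}\label{thm:hier}
Suppose that $\scal{v}{Av}\geq a\nor{v}^2$ for all $v\in\bbR^d$, where $a>0$. Then the steady-state error $V:=\lim_{t\to\infty}\bbE\bigl[\frac1M\sum_i\nor{X^i_t-A^{-1}c}^2\bigr]$ exists, and
\[
V\leq\frac{\trace(\Sigma\Sigma^\top)}{2}\left(\frac{1-1/M}{a+\lmin}+\frac1{Ma}\right).
\]
If $A$ is symmetric, then also $V\geq\trace(A^{-1}\Sigma\Sigma^\top)/(2M)$.
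\end{theorem}

For symmetric $A$ and $a=\lambda_{\min}(A)$, Theorem 5.1 of \citet{BS13} states the upper bound
\begin{equation}\label{eqn:printed}
\frac{\lambda_{\max}(\Sigma\Sigma^\top)}{2}\left(\frac{d}{a+\lmin}+\frac1{Ma}\right).
\end{equation}
Theorem~\ref{thm:hier} gives this with $d/(Ma)$ in place of $1/(Ma)$, and a correction is indeed necessary. In their two-layer model, take both dictionaries to be $I_2$, and set the trade-off parameter and both noise amplitudes to $1$. Then
\[
A=\begin{bmatrix}2I_2&-I_2\\-I_2&I_2\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}I_2&I_2\\0&I_2\end{bmatrix},\qquad
\trace(A^{-1}\Sigma\Sigma^\top)=12,
\]
so $V\geq6/M$ at every coupling strength. But $a=(3-\sqrt5)/2$ and $\lambda_{\max}(\Sigma\Sigma^\top)=(3+\sqrt5)/2$, so \eqref{eqn:printed} tends to $(7+3\sqrt5)/(4M)<3.5/M$ as $\lmin\to\infty$. The reason is that the synchronized states form a subspace of dimension $d$, and coupling damps none of its directions.

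\section{Averaging fast noise directly}
\label{sec:avg}
\citet{BS13} use the homogenization theorem of \citet{PV01} both to derive the model~\eqref{eqn:net} and to analyze gradients estimated by random perturbation. In each case the slow equation is linear and non-expanding once the noise path is fixed. The first step of our main proof, subtracting the accumulated forcing, then gives a direct argument.

\subsection{Linear systems with fast coefficients}
Let $H$ be symmetric positive definite, let $\rho>0$, and let $\bZ_t$ be the OU process
\[
d\bZ_t=-\varepsilon^{-1}H\bZ_tdt+\varepsilon^{-1/2}\rho\,d\bB'_t,\qquad \bZ_0=z_0,
\]
with $z_0$ fixed. In this section we use two standard facts: the law $\pi=\cN(0,\tfrac12\rho^2H^{-1})$ is invariant, and $\bZ_t$ is Gaussian with mean $e^{-Ht/\varepsilon}z_0$ and covariance at most that of $\pi$.

Let the matrix $G(z)$ and the vector $g(z)$ have polynomial entries, with $\pi$-averages $\overline G$ and $\bar g$. We compare the solutions of
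\[
dX^\varepsilon_t=\bigl(g(\bZ_t)-G(\bZ_t)X_t^\varepsilon\bigr)dt+\sigma d\bB_t,\qquad
dX_t=\bigl(\bar g-\overline GX_t\bigr)dt+\sigma d\bB_t
\]
from the same square integrable state $X_0$. Here $\sigma\geq0$, and $(X_0,\bB)$ is independent of $\bB'$.

\begin{theorem}\label{thm:avg}
Suppose that $\scal{v}{G(z)v}\geq0$ for all $v$ and $z$. For each $T<\infty$ there is a constant $C$ such that, for $0<\varepsilon\leq1$,
\[
\sup_{t\leq T}\bbE\nor{X^\varepsilon_t-X_t}\leq C\varepsilon^{1/2},\qquad
\bbE\sup_{t\leq T}\nor{X^\varepsilon_t-X_t}\leq C\varepsilon^{1/4}.
\]
\end{theorem}

The change of variable in the proof is the classical one of averaging theory~\citep{BM61}, and the order $\varepsilon^{1/2}$ is familiar from general results based on Poisson equations (see e.g.~\citealp{RSX19}). The point here is that a few lines suffice for the two systems below.

\subsection{Regularization from noisy observations}
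Coupled, unregularized gradient descent on the corrupted data $\bx+\bZ_t$ corresponds to
\[
G(z)=L+\nor{\bx+z}^2I,\qquad g(z)=\scal{\bx+z}{\by}\bbone .
\]
Take $\rho=\sqrt2\gamma$ and $H=L_z+\eta I$, where $\gamma,\eta>0$ and the symmetric Laplacian $L_z$ couples the noise sources. The averaged system is then~\eqref{eqn:net} with $\nu=1$ and $\lambda=\gamma^2\trace(L_z+\eta I)^{-1}$. Theorem~\ref{thm:avg} thus recovers the formula through which synchronization of the noise sources calibrates regularization.

\subsection{Gradients from random perturbations}
Let $A$ be symmetric positive definite and $\gamma>0$, and take $H=I$. Parallel stochastic gradient descent on $\bu^\top A\bu$, from a fixed $\bu_0$, is the system
\[
\dot\bu_t=-\gamma\bigl(2\bu_t^\top A\bZ_t+\bZ_t^\top A\bZ_t\bigr)\bZ_t .
\]
In the variable $X^\varepsilon=A^{1/2}\bu$ it has the form above, with $\sigma=0$,
\[
G(z)=2\gamma A^{1/2}zz^\top A^{1/2},\qquad g(z)=-\gamma(z^\top Az)A^{1/2}z .
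\]
Here $G(z)$ is positive semidefinite, $\overline G=\gamma\rho^2A$, and $\bar g=0$ because $g$ is odd. Hence
\[
\sup_{t\leq T}\bbE\bigl\|\bu_t-e^{-\gamma\rho^2At}\bu_0\bigr\|\leq C\sqrt\varepsilon .
\]
In particular $\bbE[\bu_t]\to e^{-\gamma\rho^2At}\bu_0$ as $\varepsilon\to0$, which is Theorem 6.1 of \citet{BS13}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $t>0$, and put $K=L+\alpha I$, $S_s=e^{-Ks}$ and $\bxi_s=\bw_s-\bmu$.

\paragraph{The error is linear in the noise.}
The path $\bh=\bxi-\sigma\bB$ solves the ordinary differential equation $\dot\bh=-K\bh-\sigma K\bB$. Variation of constants gives
\begin{equation}\label{eqn:linear}
\bxi_t=S_t\bxi_0+\sigma\Lambda(\bB),\qquad\text{where}\quad
\Lambda(\bb):=\bb_t-\int_0^tKS_{t-s}\bb_s\,ds .
\end{equation}

\paragraph{Replace the noise by one kick.}
Choose $\tau\in[0,t]$ and $j\in\{1,\ldots,n\}$ uniformly and independently. Let $\bJ_s=0$ for $s<\tau$ and $\bJ_s=\sqrt{nt}\,\be_j$ for $s\geq\tau$. For $r,s\in[0,t]$,
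\[
\bbE[\bJ_r\bJ_s^\top]=nt\cdot\frac{\min(r,s)}{t}\cdot\frac In=\bbE[\bB_r\bB_s^\top].
\]
Expanding the square and using Fubini's theorem (the kernel and these moments are bounded), we get $\bbE\nor{\Lambda(\bB)}^2=\bbE\nor{\Lambda(\bJ)}^2$. Also $\Lambda(\bJ)=\sqrt{nt}\,S_{t-\tau}\be_j$, since $\int_\tau^tKS_{t-s}\,ds=I-S_{t-\tau}$. As $\Lambda(\bB)$ is centered and independent of $\bxi_0$, and $t-\tau$ is uniform on $[0,t]$,
\begin{equation}\label{eqn:kick}
\tfrac1n\bbE\nor{\bxi_t}^2=\tfrac1n\bbE\nor{S_t\bxi_0}^2+\sigma^2\int_0^t\bbE\nor{S_s\be_j}^2\,ds .
\end{equation}

\paragraph{Let the disturbances decay.}
The symmetric matrix $K$ has eigenvalue $\alpha$ on $\bbone$, and eigenvalues at least $\lmin+\alpha$ on $\bbone^\perp$. So for every $\bv\in\bbR^n$ and $s\geq0$,
\begin{equation}\label{eqn:decay}
\nor{S_s\bv}^2\leq\nor{\widetilde\bv}^2e^{-2(\lmin+\alpha)s}+n\bar v^2e^{-2\alpha s}.
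\end{equation}
Applying this in~\eqref{eqn:kick} to $\bv=\bxi_0$ and, with~\eqref{eqn:split}, to $\bv=\be_j$ gives~\eqref{eqn:sharp}. Replacing $1-\frac1n$ by $1$ and evaluating the integral gives~\eqref{eqn:bs}. \qed

\subsection{Proof of Theorem~\ref{thm:hier}}
The stacked errors $X^i_t-A^{-1}c$ satisfy $d\bxi_t=-K\bxi_tdt+(I_M\otimes\Sigma)d\bB_t$, with $K=L\otimes I_d+I_M\otimes A$. Thus $S_s=e^{-Ls}\otimes e^{-As}$. Along $\dot v=-Av$ we have $\frac{d}{ds}\nor{v}^2\leq-2a\nor{v}^2$, so $\nor{e^{-As}}\leq e^{-as}$, and the contribution of $\bxi_0$ vanishes as $t\to\infty$.

The first two steps of Appendix~\ref{app:main} did not use the form of $K$. Repeat them with a kick of size $\sqrt{Mpt}$ in a uniformly chosen coordinate $\be_j\otimes\be_k$ of $\bB$. The response at time $t$ is
\[
\sqrt{Mpt}\;\bigl(e^{-L(t-\tau)}\be_j\bigr)\otimes\bigl(e^{-A(t-\tau)}\Sigma\be_k\bigr).
\]
Taking its mean square, dividing by $M$ and letting $t\to\infty$ gives
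\[
V=\int_0^\infty\bbE\nor{e^{-Ls}\be_j}^2\;\nor{e^{-As}\Sigma}_F^2\,ds,
\]
where $\nor{\cdot}_F$ is the Frobenius norm. Splitting $\be_j$ as in~\eqref{eqn:split} shows that
\[
\tfrac1M\leq\nor{e^{-Ls}\be_j}^2\leq\tfrac1M+\bigl(1-\tfrac1M\bigr)e^{-2\lmin s}.
\]
The upper bound now follows from $\nor{e^{-As}\Sigma}_F^2\leq e^{-2as}\trace(\Sigma\Sigma^\top)$. For symmetric $A$, the lower bound follows from $\int_0^\infty\nor{e^{-As}\Sigma}_F^2\,ds=\frac12\trace(A^{-1}\Sigma\Sigma^\top)$. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}
Constants $C$ may change from line to line, but do not depend on $\varepsilon$ or on times in $[0,T]$. Each moment of $\bZ_t$ is bounded uniformly in $t$ and $\varepsilon$. The process $X$ is independent of $\bZ$, and variation of constants, as in~\eqref{eqn:linear}, shows that $\bbE\nor{X_t}^2\leq C$.

The difference $\delta=X^\varepsilon-X$ starts at $0$ and satisfies
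\[
\dot\delta_t=-G(\bZ_t)\delta_t+f_t,\qquad f_t:=g(\bZ_t)-\bar g-\bigl(G(\bZ_t)-\overline G\bigr)X_t .
\]
Put $F_t=\int_0^tf_s\,ds$. Then $\bh=\delta-F$ solves $\dot\bh=-G(\bZ)\bh-G(\bZ)F$. By hypothesis the flow of $\dot v=-G(\bZ_t)v$ does not increase norms, so variation of constants gives
\begin{equation}\label{eqn:pathwise}
\nor{\delta_t}\leq\nor{F_t}+\int_0^t\nor{G(\bZ_s)}\,\nor{F_s}\,ds .
\end{equation}
It suffices to prove that $\bbE\nor{F_t}^2\leq C\varepsilon$. The first assertion then follows from~\eqref{eqn:pathwise} by Cauchy-Schwarz. So does the second, because
\[
\bbE\sup_{t\leq T}\nor{F_t}^2\leq2\int_0^T\bbE\bigl[\nor{F_s}\nor{f_s}\bigr]ds\leq C\sqrt\varepsilon .
\]

Each coordinate of $f_s$ is a finite sum of terms $q(\bZ_s)Y_s$, where $q$ is a polynomial with $\pi$-average zero and $Y_s$ is either $1$ or a coordinate of $X_s$. Fix $r\leq s$. Let $\bZ^*$ start at time $r$ from an independent sample of $\pi$, and follow the same equation as $\bZ$ with the same Brownian increments. Then $\bZ^*_s$ has law $\pi$ and is independent of $\bZ_r$, while
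\[
\bZ_s-\bZ_s^*=e^{-H(s-r)/\varepsilon}(\bZ_r-\bZ^*_r).
\]
Since $|q(z)-q(z^*)|\leq C(1+\nor{z}+\nor{z^*})^{\deg q}\nor{z-z^*}$, H\"older's inequality yields
\[
\bigl|\bbE[q(\bZ_r)q(\bZ_s)]\bigr|
=\bigl|\bbE\bigl[q(\bZ_r)\bigl(q(\bZ_s)-q(\bZ_s^*)\bigr)\bigr]\bigr|
\leq Ce^{-\lambda_{\min}(H)(s-r)/\varepsilon}.
\]
By the independence of $Y$ and $\bZ$, it follows that
\[
\bbE\Bigl(\int_0^tq(\bZ_s)Y_s\,ds\Bigr)^2
=\int_0^t\!\!\int_0^t\bbE[q(\bZ_r)q(\bZ_s)]\,\bbE[Y_rY_s]\,dr\,ds\leq C\varepsilon .
\]
Combining the finitely many terms gives $\bbE\nor{F_t}^2\leq C\varepsilon$. \qed

\end{document}
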